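# How to Get Latent Variables from a Change of Basis: Unitary and Monotone Circuits Reach the Same Bits per Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Unitary circuits are squared probabilistic circuits that are normalized by construction. The simplest ones have the graph of a deterministic circuit, with an orthonormal basis in place of the indicator input functions. We ask what this change of basis is worth in log-likelihood, and show that it recovers the full power of latent variables. Every monotone circuit of size $s$, structured or not, is matched on any data to within $\varepsilon$ bits per dimension by a decision circuit of size $s^{O(1/\varepsilon)}$ read in the Fourier basis. This exponent is optimal up to a constant factor, even among all unitary circuits. Conversely, every unitary circuit is matched by a monotone one with the same overhead. The equivalence fails as badly as possible if one keeps the indicator basis, or imposes the known condition that makes all marginals of a unitary circuit tractable. Either choice can cost $1-\varepsilon$ bits per binary variable, even at exponential size.

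## 1 Introduction

Probabilistic circuits (PCs) build distributions from sums and products. In a *monotone* PC each sum is a mixture, and so acts as a latent variable. *Determinism* requires the inputs of a sum to have disjoint supports, which makes that variable a function of the data. *Squared* PCs instead allow complex weights and model $|c(\mathbf x)|^2$ (Loconte et al., 2024).

Loconte, Javaloy & Vergari (2026), henceforth LJV, relax disjoint supports to orthogonality. Their *unitary* circuits are normalized by construction, even when they combine many decompositions of the variables. LJV point out that one graph can be deterministic or orthogonal depending only on its input functions (their Fig. 2). They evaluate unitary circuits in bits per dimension, while their analysis of expressiveness concerns exact representation.

Exact representation says little about likelihood, since two distributions can be far apart in total variation and still differ by only a few bits per sample. We therefore ask: *which likelihoods can unitary circuits reach?* Their graphs suggest that they behave like deterministic circuits. Their complex weights suggest that they could outperform all monotone ones. Neither is the case.

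**We prove four results.** **(i)** Decision circuits with Fourier input functions match every monotone PC to within $\varepsilon$ per dimension, at size $s^{O(1/\varepsilon)}$ (§3). **(ii)** No unitary circuit improves this exponent by more than a constant factor (§3.1). **(iii)** Monotone PCs match every unitary circuit with the same overhead, so the two classes reach the same rates at polynomial size (§4). **(iv)** Some data that these classes compress almost completely are almost incompressible both for deterministic circuits and for unitary circuits satisfying LJV's condition for arbitrary marginals (§5).

## 2 From Exact Representation to Bits per Dimension

The variables $\mathbf X=\{X_1,\dots,X_n\}$ take values in $\Sigma=\mathbb Z_D$, with $D\ge2$. Logarithms, entropies and divergences are in base $D$. The *rate* of a model $q$ on a data distribution $\mu$ is
$$\mathcal L_\mu(q)=-\tfrac1n\,\mathbb E_{\mathbf x\sim\mu}\log q(\mathbf x).$$
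The uniform model has rate 1. For $D=2$ the rate is the number of bits per dimension.

**Circuits.** A *tensorized circuit* is a directed acyclic graph of vector-valued layers with one scalar output. An input layer lists functions of one variable. A product layer takes the Hadamard or Kronecker product of two layers. A sum layer applies a matrix to the concatenation of its inputs. The entries of a layer are its *units*, and ordinary circuits are the case of one unit per layer. The scope $\mathrm{sc}(w)$ is the set of variables below the layer $w$.

All circuits are smooth and decomposable: inputs of a sum have equal scopes, and inputs of a product have disjoint scopes. We do not assume structured decomposability. The *size* is the number of edges between units, plus $D$ for each input unit. A monotone PC is an ordinary circuit with nonnegative weights and input functions that computes a distribution.

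**Definition 1** (Unitarity; LJV). A circuit is *unitary* if it satisfies the following.

- **(U1)** The input functions over each variable, taken across all input layers, form an orthonormal family.
- **(U2)** Each sum layer has a *witness*: a variable $X$ in its scope such that no two of its inputs have a common input layer over $X$ below them.
- **(U3)** The matrix of each sum layer has orthonormal rows.

In a unitary circuit the units of every layer compute orthonormal functions (LJV, proof of Thm. 2). In particular, $|c|^2$ is a distribution. LJV compute arbitrary marginals of $|c|^2$ under one more condition.

- **(U4)** Every variable in the scope of a sum layer is a witness for it.

## 3 Latent Variables via Orthogonality

Our simulation needs only a small subclass of the unitary circuits. Let $\chi_a(x)=D^{-1/2}e^{2\pi i ax/D}$ for $a\in\Sigma$.

**Definition 2** (Fourier decision circuit). A *Fourier decision circuit* has at most one input unit $\chi_a(X)$ for each $a$ and $X$, and no other input units. Each sum unit has the form
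$$\sum\nolimits_{a} w_a\,\chi_a(X)\,c_a,\qquad \sum\nolimits_a|w_a|^2=1,$$
where $X$ is a variable and each $c_a$ is the constant 1 or a unit whose scope omits $X$.

These circuits are unitary, and are *regular orthogonal* in the terminology of LJV. Replacing $\chi_a(X)$ by the indicator of $X=a$ makes them deterministic.

**Theorem 1.** *Let $p$ be a monotone PC of size $s$, and let $0<\varepsilon\le1$. There is a Fourier decision circuit $c_\theta$ of size $s^{O(1/\varepsilon)}$, some of whose weights carry independent uniform phases $\theta$, such that*
$$\mathbb E_\theta\Big[\big(p(\mathbf x)/|c_\theta(\mathbf x)|^2\big)^{1/4}\Big]\le D^{\varepsilon n/4}\qquad\text{whenever }p(\mathbf x)>0 .$$
*Consequently, for every data distribution $\mu$, some $\theta$ gives $\mathcal L_\mu(|c_\theta|^2)\le\mathcal L_\mu(p)+\varepsilon$.*

We prove this in App. A.2. To see the idea, take a mixture of $k$ components with weights $\omega_j$. Set aside about $\log k$ observed variables $\mathbf Z$, let $c_j$ model component $j$ on the remaining variables, and form
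$$c(\mathbf z,\mathbf y)=\sum\nolimits_j \sqrt{\omega_j}\,e^{i\theta_j}\,\chi_j(\mathbf z)\,c_j(\mathbf y).\tag{1}$$
With indicators in place of the characters $\chi_j$, the value $\mathbf z$ would select one component, usually the wrong one. Characters have constant modulus, so every component contributes at every $\mathbf z$. The random phases make it unlikely that the best component is cancelled.

Each use of Eq. (1) costs $O(\log k)$ in log-likelihood. We regroup a general PC so that a sample passes through only $O(\varepsilon n/\log s)$ mixtures. We also always set aside the first available variables in a fixed order. One index then records which variables have been used, so subcircuits can still be shared.

**Sampling remains exact.** At a sum unit, draw $a$ with probability $|w_a|^2$ and recursively draw $\mathbf y$ from $|c_a|^2$. By Parseval's identity, $\mathbf y$ has the correct marginal. Then draw $X$ from its conditional, using $D$ evaluations of the unit. This is an instance of the method of Bravyi, Gosset & Liu (2022).

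### 3.1 How Large a Unitary Circuit Must Be

Giving up variables looks wasteful. A general unitary circuit may use wide layers, arbitrary local bases and adaptively chosen witnesses. None of this improves the order of the exponent.

**Theorem 2.** *Let $D=2$. For every integer $L\ge1$ and infinitely many $n$, there is a monotone PC $p$ of size at most $s=2^{n/L}$ such that every unitary circuit $c$ of size at most $s^{L/100}$ satisfies*
$$\mathrm{KL}\big(p\,\big\|\,|c|^2\big)\ge \frac{n}{300L}.$$

Thus the worst-case size in Thm. 1, as a function of $s$ and small $\varepsilon$, is $s^{\Theta(1/\varepsilon)}$. The hard distribution mixes $k$ codes laid out along different partitions of the variables. A unitary circuit must spend about $\log k$ witnesses to commit to a partition, and each witness loses its correlation with the other variables (App. A.4).

## 4 From Unitarity Back to Monotonicity

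Some squared tensor networks require exponential-size monotone PCs for exact representation (Gonçalves & Zuidberg Dos Martires, 2026). For unitary circuits this advantage disappears at the level of rates, and the simulation even holds pointwise.

**Theorem 3.** *Let $c$ be a unitary circuit of size $s$, and let $0<\varepsilon\le1$. There is a monotone PC $P$ of size $s^{O(1/\varepsilon)}$ with $P(\mathbf x)\ge D^{-\varepsilon n}|c(\mathbf x)|^2$ for every $\mathbf x$.*

The proof (App. A.3) regroups the circuit and discards interference between the groups. Unitarity guarantees that the result still has total mass one.

For a sequence $(\mu_n)$, define the *polynomial rate* of a circuit class as the infimum of $\limsup_n\mathcal L_{\mu_n}(q_n)$ over polynomial-size sequences $(q_n)$ of models in the class. Thms. 1 and 3 answer our question.

**Corollary 1.** *On every sequence of data distributions, monotone PCs, squared Fourier decision circuits and squared unitary circuits have the same polynomial rate.*

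## 5 The Price of Determinism and of Condition (U4)

One might suspect that polynomial rates are too coarse to distinguish tractable models. In fact, the two nearest classes can be as far from those of Cor. 1 as the scale allows.

**Theorem 4.** *Fix $D\ge2$ and $0<\varepsilon<1$. There are $\kappa>0$ and, for infinitely many $n$, distributions $\mu$ of entropy at most $\varepsilon n$ with the following properties.*

*(a) A polynomial-size monotone PC computes $\mu$, and a polynomial-size Fourier decision circuit achieves $\mathrm{KL}(\mu\,\|\,|c|^2)=O(\log n)$.*

*(b) Let $q$ be a deterministic monotone PC, or the square of a circuit satisfying (U1–4). If the circuit has size at most $2^{\kappa n}$, then*
$$\Pr_{\mathbf x\sim\mu}\big[q(\mathbf x)\ge D^{-(1-\varepsilon)n}\big]\le\varepsilon,\qquad\text{and hence}\qquad \mathcal L_\mu(q)\ge1-2\varepsilon .$$

Part (b) covers squares of deterministic circuits, which are deterministic monotone PCs. It also covers tree tensor networks in canonical form, which satisfy (U1–4). The proof is in App. A.5.

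On this data, a Fourier decision circuit has rate at most $\varepsilon+o(1)$. The same graph with indicator inputs has rate at least $1-2\varepsilon$, however its weights are retrained. Replacing "some variable" in (U2) by "every variable" in (U4) costs as much.

## 6 Conclusion and Future Work

At polynomial size, unitary circuits reach exactly the rates of monotone PCs, and a single fixed basis suffices. The change of basis is essential, and so is doing without (U4).

Our results are asymptotic and concern finite domains. The instances in Thm. 2 have $s=2^{\Theta(\varepsilon n)}$, and we do not prove the same lower bound for $s=\mathrm{poly}(n)$. We also leave open whether the exponent in Thm. 3 is optimal, and whether that theorem extends to orthogonal circuits that are not unitary.

# Appendix

## A Proofs

### A.1 Regrouping a Circuit Along Heavy Paths

Fix an integer $m\ge1$ and a set of *counted* variables. Let $n(w)$ be the number of counted variables in $\mathrm{sc}(w)$, and put $T(t)=\max(0,t/m-1)$.

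Let $g$ be a layer with $n(g)>2m$. A layer $w$ below or equal to $g$ is *heavy* if $n(w)\ge n(g)-m$. The *frontier* $F(g)$ consists of the heavy product layers with no heavy input. We write $v_1,v_2$ for the inputs of $v\in F(g)$.

A *heavy path* descends from $g$ through heavy layers. For such a path $\gamma$, define $g_\gamma$ by evaluating upward from its last layer. At each sum layer encountered, keep only the contribution of the input on $\gamma$.

**Lemma A.1.** *Let $\gamma$ be a heavy path ending at $w$.*

*(a) We have $g_\gamma=A_\gamma w$ for a matrix-valued function $A_\gamma$ of $\mathrm{sc}(g)\setminus\mathrm{sc}(w)$. This set has at most $m$ counted variables.*

*(b) If $w\notin F(g)$, then $g_\gamma$ is the sum of $g_{\gamma'}$ over the heavy one-step extensions $\gamma'$ of $\gamma$. Hence, with $A_v=\sum_{\gamma\text{ ending at }v}A_\gamma$,*
$$g=\sum\nolimits_{v\in F(g)}A_v\,v.\tag{2}$$

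*(c) Suppose neither of the heavy paths $\gamma,\gamma'$ extends the other. In a unitary circuit, every entry of $g_\gamma$ is orthogonal to every entry of $g_{\gamma'}$. In a deterministic monotone PC, $g_\gamma$ and $g_{\gamma'}$ have disjoint supports.*

*(d) For $v\in F(g)$ we have $1+T(n(v_1))+T(n(v_2))\le T(n(g))$.*

*Proof.* Input layers are not heavy. All inputs of a heavy sum are heavy. A product has at most one heavy input, since $2(n(g)-m)>n(g)$. Parts (a) and (b) now follow from linearity and decomposability.

For (c), the two paths separate at a sum layer, entering different inputs $w'$ and $w''$. In the unitary case let $X$ be its witness, and fix all other variables. Each entry of $g_\gamma$ is then a linear combination of the input functions over $X$ below $w'$, and likewise for $g_{\gamma'}$ and $w''$. These spans are orthogonal by (U1) and (U2). In the deterministic case, $g_\gamma(\mathbf x)>0$ implies $w'(\mathbf x)>0$, and $g_{\gamma'}(\mathbf x)>0$ implies $w''(\mathbf x)>0$.

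For (d), we have $n(v_1)+n(v_2)\le n(g)$ and $n(v_i)<n(g)-m$. If both counts exceed $m$, use the first inequality. If exactly one does, use the second. If neither does, use $n(g)>2m$. ∎

### A.2 Fourier Decision Circuits Match Monotone Circuits

Say that a random Fourier decision circuit $c$ *imitates* a distribution $p$ with loss $\Lambda$ if
$$\mathbb E\,|c(\mathbf x)|^{-1/2}\le\big(D^{\Lambda}/p(\mathbf x)\big)^{1/4}\qquad\text{whenever }p(\mathbf x)>0 .$$

**Lemma A.2.** *(a) A distribution on $t$ variables is imitated with loss 0 at size $D^{O(t)}$.*

*(b) Under products of independent imitations with disjoint scopes, losses add.*

*(c) Let $p$ be a distribution on $(\mathbf Z,\mathbf Y)$ with $|\mathbf Z|=\ell\ge1$, whose marginal on $\mathbf Y$ is the mixture $\sum_{j\in\Sigma^\ell}\omega_jp_j$. Suppose each $c_j$ imitates $p_j$ with loss $\Lambda$. Then Eq. (1), with $\chi_j(\mathbf z)=\prod_i\chi_{j_i}(z_i)$ and fresh phases, imitates $p$ with loss $\Lambda+6\ell$.*

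*Proof.* For (a), expand the unit vector $\sqrt p$ in the Fourier basis of its first variable, normalize the nonzero coefficient functions, and recurse. Part (b) follows from independence.

For (c), Eq. (1) is a tree of sums as in Def. 2, with one level per variable of $\mathbf Z$. Its weights are the square roots of the conditional probabilities under $\omega$, with the phases placed on the last level.

For complex $a$ and $b\ne0$, rotate so that $a$ is real and keep only the imaginary part. This gives
$$\mathbb E_\theta|a+e^{i\theta}b|^{-1/2}\le|b|^{-1/2}\,\mathbb E_\theta|\sin\theta|^{-1/2}\le2|b|^{-1/2},$$
where we used $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$.

Given $(\mathbf z,\mathbf y)$ in the support of $p$, choose $j$ with $\omega_jp_j(\mathbf y)\ge D^{-\ell}p(\mathbf z,\mathbf y)$. Averaging first over $\theta_j$ yields
$$\mathbb E|c(\mathbf z,\mathbf y)|^{-1/2}\le2(\omega_jD^{-\ell})^{-1/4}\,\mathbb E|c_j(\mathbf y)|^{-1/2}\le\big(16D^{2\ell+\Lambda}/p(\mathbf z,\mathbf y)\big)^{1/4}.$$
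Finally, $16\le D^{4\ell}$. ∎

*Proof of Thm. 1.* Remove units that are identically zero, and rescale so that every unit $g$ computes a distribution $p_g$. Set $\ell=\lceil\log s\rceil$ and $m=\lceil6\ell/\varepsilon\rceil$.

For $0\le i\le n$, the *live* variables of the pair $(g,i)$ are $\mathrm{sc}(g)\cap\{X_{i+1},\dots,X_n\}$. Let $p_{g,i}$ be the marginal of $p_g$ on them. By induction on their number $t$, we build $c_{g,i}$ imitating $p_{g,i}$ with loss $6\ell\,T(t)$. Each pair is built once and then shared. Factors with empty scope are omitted.

**Case (i): $t\le2m+\ell$.** Use Lem. A.2(a).

**Case (ii): $t>2m+\ell$.** Let $\mathbf Z$ be the first $\ell$ live variables, the last of which is $X_{i'}$. Apply Lem. A.1 to $g$, counting the variables after $X_{i'}$. Summing Eq. (2) over the uncounted variables gives
$$p_{g,i'}=\sum\nolimits_{v\in F(g)}\omega_v\,a_v\,p_{v_1,i'}\,p_{v_2,i'}.$$
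Here $\omega$ is a probability vector with at most $s\le D^\ell$ entries, and $a_v$ is a distribution on at most $m$ variables.

Imitate $a_v$ with loss 0 and multiply by $c_{v_1,i'}c_{v_2,i'}$. These two circuits have disjoint scopes, so they share no weights and are independent. Now apply Lem. A.2(c). By Lem. A.1(d), the loss is at most $6\ell\,T(t)$.

At the output unit with $i=0$, the loss is at most $6\ell n/m\le\varepsilon n$. There are at most $s(n+1)$ pairs, each adding size $sD^{O(m)}$. Since $n,D\le s$, the total size is $s^{O(1/\varepsilon)}$.

By Jensen's inequality, $\mathbb E_\theta\log(p(\mathbf x)/|c_\theta(\mathbf x)|^2)\le\varepsilon n$ whenever $p(\mathbf x)>0$. Averaging over $\mu$ proves the last claim, which is trivial if $\mathcal L_\mu(p)=\infty$. ∎

### A.3 Monotone Circuits Dominate Unitary Circuits

*Proof of Thm. 3.* Count all variables, and for now let $m\ge1$ be arbitrary. For a layer $g$ with $K_g$ units, define a function on $\mathrm{sc}(g)$ by
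$$P_g=\begin{cases}\|g\|^2/K_g,&n(g)\le2m,\\[2pt] K_g^{-1}\sum_{v\in F(g)}\|A_v\|_F^2\,P_{v_1}P_{v_2},&n(g)>2m,\end{cases}$$
where the norms are taken pointwise.

Each $P_g$ is a distribution. In the first case this holds because the units of $g$ are orthonormal. In the second, Lem. A.1(c) and the orthonormality of the units of each $v$ give
$$K_g=\sum_{\mathbf x}\|g(\mathbf x)\|^2=\sum_v\sum_{\mathbf x}\|(A_vv)(\mathbf x)\|^2=\sum_v\sum_{\mathbf y}\|A_v(\mathbf y)\|_F^2,$$
where $\mathbf y$ ranges over assignments to $\mathrm{sc}(g)\setminus\mathrm{sc}(v)$. Induction completes the check.

We claim that $\|g\|^2\le K_g\,s^{3T(n(g))}P_g$ pointwise. This is an equality in the first case. In the second, both kinds of product satisfy $\|v\|\le\|v_1\|\|v_2\|$, so Cauchy–Schwarz gives
$$\|g\|^2\le s\sum\nolimits_v\|A_v\|_F^2\,\|v_1\|^2\|v_2\|^2 .$$
The claim follows by induction, using $K_{v_1}K_{v_2}\le s^2$ and Lem. A.1(d). At the output we obtain a distribution $P$ with
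$$|c|^2\le s^{3n/m}P.\tag{3}$$
Tabulating the functions of at most $2m$ variables gives a monotone PC for $P$ of size $s^2D^{O(m)}$. Take $m=\lceil3\log s/\varepsilon\rceil$. ∎

### A.4 The Exponent Is Optimal

Both lower bounds use many partitions, few of which fit any given set of variables. Let $N=Lb$ and $\delta>0$. A set $I\subseteq[N]$ *spoils* a partition of $[N]$ into $L$ blocks of size $b$ if some block $B$ has $\big||I\cap B|/b-|I|/N\big|>\delta$.

**Lemma A.3.** *If $8kLe^{-2\delta^2b}\le1$, there are such partitions $\pi_1,\dots,\pi_k$ for which every set spoils fewer than $N$ of them.*

*Proof.* Choose them independently and uniformly. By Hoeffding's inequality for sampling without replacement, a fixed set spoils each with probability at most $2Le^{-2\delta^2b}\le1/(4k)$. It spoils $N$ or more with probability at most $k^N(4k)^{-N}=4^{-N}$. There are $2^N$ sets. ∎

*Proof of Thm. 2.* Let $b$ be a large multiple of 400. Put $n=Lb$, $k=2^{b/200}$ and $\delta=1/16$, and take partitions of the $n$ variables from Lem. A.3.

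**The distribution.** A random binary matrix falls short of full rank by $t$ or more with probability at most $4\cdot2^{-t^2}$. By a union bound, there is a $(b/2)\times b$ binary matrix in which every set $I$ of columns has rank at least $\min(|I|,b/2)-2\sqrt b$.

Let $C_j$ be the code whose words lie in the row space of this matrix on every block of $\pi_j$. Let $p_j$ be uniform on $C_j$, and let $p=k^{-1}\sum_jp_j$. Listing the codewords of each block gives a monotone PC of size $O(kn2^{b/2})\le2^b=s$.

For $I\subseteq[n]$, put $\lambda_j(I)=\dim C_j|_I+\dim C_j|_{I^c}-\dim C_j$. With $\Delta=4L\sqrt b=o(n)$, we have
$$\lambda_j(I)\ge\sum\nolimits_{B\in\pi_j}\min(|B\cap I|,|B\setminus I|)-\Delta.\tag{4}$$

View $\sqrt{p_j}$ as a matrix across the cut $(I,I^c)$. It consists of $2^{\lambda_j(I)}$ identical constant submatrices on disjoint rows and columns, so its spectral norm is $2^{-\lambda_j(I)/2}$. If $f$ has rank at most $K$ across this cut, the triangle inequality applied to its singular value decomposition gives
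$$\langle\sqrt{p_j},|f|\rangle\le\sqrt K\,2^{-\lambda_j(I)/2}\,\|f\|_2.\tag{5}$$

**The tree of decisions.** Let $c$ be unitary of size $S\le2^{n/100}$. Apply Lem. A.1 at the output, counting all variables, with $m=n/8$.

By (U1), each variable has at most two input functions. So a sum layer has at most two inputs. If it has two, each has exactly one input function over the witness below it. That variable cannot then be a witness of a two-input sum further down.

Fix a witness for each two-input sum. Let $W(\gamma)$ be the set of witnesses of the two-input sums on $\gamma$, excluding its last layer. The function $c_\gamma$ has rank at most one across $W(\gamma)$.

Heavy paths form a tree under extension. Cut this tree off as soon as $|W(\gamma)|=n/4$. The quantities $2^{-|W(\gamma)|}$ and $\|c_\gamma\|_2^2$ both equal 1 at the root. Both are additive over children, the second by Lem. A.1(b,c). Each therefore defines a probability distribution on the leaves.

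For each layer $w$ at which a leaf ends, we fix a set $I(w)$ with $n/8\le|I(w)|\le7n/8$. We choose it so that every sum of terms $c_\gamma$ ending at $w$ has rank at most $S$ across $I(w)$.

- If $w$ is in the frontier, take the larger of the scopes of its two inputs.
- Otherwise a path with $n/4$ witnesses reaches $w$, and at most $n/8$ of them lie outside $\mathrm{sc}(w)$. So $n/8$ variables of $\mathrm{sc}(w)$ have a single input function below $w$. Take these, which gives rank at most one.

**Stopping for each component.** Fix $j$. Descend the tree, stopping at a leaf or as soon as some block of $\pi_j$ contains $b/2$ elements of $W(\gamma)$. Then $c$ is the sum of $c_\gamma$ over the stopped paths. Call a stopped path *ordinary* if it is a leaf and the set $I(w)$ of its last layer does not spoil $\pi_j$. Call it *special for $j$* otherwise.

Group the ordinary paths by their last layer $w$. There are at most $S$ groups, and the sum over each has norm at most 1. By Eq. (4), $\lambda_j(I(w))\ge n/16-\Delta$. By Eq. (5), these paths contribute at most $S^{3/2}2^{\Delta/2-n/32}$ to $\langle\sqrt{p_j},|c|\rangle$.

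Every stopped path has at most $b/2$ witnesses in each block, so $\lambda_j(W(\gamma))\ge|W(\gamma)|-\Delta$. A special path therefore contributes at most
$$2^{\Delta/2}\,2^{-|W(\gamma)|/2}\|c_\gamma\|_2\le2^{\Delta/2}\cdot\tfrac12\big(2^{-|W(\gamma)|}+\|c_\gamma\|_2^2\big).$$

Suppose a leaf $\gamma'$, ending at $w$, equals or extends a path special for $j$. Then either $I(w)$ spoils $\pi_j$, or $W(\gamma')$ fills half of a block. In the second case $W(\gamma')$ spoils $\pi_j$, because $|W(\gamma')|\le n/4$. For each leaf this happens for fewer than $2n$ values of $j$.

Summing over $j$ and using the two distributions on leaves, we get
$$\sum\nolimits_j\langle\sqrt{p_j},|c|\rangle\le2^{\Delta/2}\big(kS^{3/2}2^{-n/32}+2n\big)\le2^{o(n)},$$
since $\frac1{200}+\frac3{200}<\frac1{32}$. Finally, $\sqrt p\le k^{-1/2}\sum_j\sqrt{p_j}$, and Jensen's inequality gives
$$\mathrm{KL}(p\,\|\,|c|^2)\ge-2\log\langle\sqrt p,|c|\rangle\ge\log k-o(n)=\frac n{200L}-o(n).\qquad∎$$

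### A.5 Determinism and (U4) Can Forfeit Almost All Compression

We prove Thm. 4. Throughout, $U$ denotes a uniform distribution, and $L_r$ norms are taken with respect to $U$.

**Constants.** Choose $\eta\in(0,\frac12)$ with $h(\eta)+3\eta\le\varepsilon/2$, where $h$ is the binary entropy in bits.

By the Gilbert–Varshamov bound, there is $\alpha\in(0,\frac14)$ with the following property. For all large $b$, some distribution $\nu$ on $\Sigma^b$ has entropy at most $\eta b$ and is uniform on every set of at most $2\alpha b$ coordinates. To obtain it, identify $\Sigma$ with a product of finite fields, and over each take the dual of a linear code of rate at least $1-\eta$ and distance greater than $2\alpha b$.

Choose an integer $M$ with $(1-\eta)^{\varepsilon M/4}\le\varepsilon/2$, and an even integer $r\ge6M/\alpha$.

For $\zeta\in\mathbb C$, let $\mathsf N_\zeta$ act on each coordinate by $f\mapsto\mathbb Ef+\zeta(f-\mathbb Ef)$. It is a contraction of $L_r$ for small $|\zeta|$. To check this on one coordinate, write $f=a+f'$ with $\mathbb Ef'=0$ and $|a|^2+\|f'\|_2^2=1$. In the expansion of $\mathbb E|a+\zeta f'|^r$ the linear terms vanish, and $|f'|\le\sqrt D$. For small $|\zeta|$ this gives
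$$\mathbb E|a+\zeta f'|^r\le|a|^2+2^rD^{r/2}|\zeta|^2\|f'\|_2^2\le1\le\|f\|_r^r .$$
The one-coordinate operator is affine in $\zeta$ and is the identity at $\zeta=1$. It is therefore a contraction on a bounded open convex set $\Omega$ containing $0$ and $1-\eta$. Composing over coordinates gives the same in every dimension.

Let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(0)=0$, and put $\tau=|\varphi(1-\eta)|<1$. Choose $\delta\in(0,\alpha]$ with $D^{3\delta}\le\tau^{-\alpha}$.

Now let $b\to\infty$, with $L=\lfloor2^{\beta b}\rfloor$, $N=Lb$, $k=N^2$ and $n=MN$. We take the constant $\beta>0$ small enough that $L\tau^{\alpha b}\to0$ and Lem. A.3 provides $\pi_1,\dots,\pi_k$.

**The distribution.** To sample $p_j$ on $\Sigma^N$, draw the blocks of $\pi_j$ independently from $\nu$. Then independently resample each coordinate uniformly with probability $\eta$. Put
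$$\bar p=k^{-1}\sum\nolimits_jp_j,\qquad \mu=\big((1-\eta)\bar p+\eta U\big)^{\otimes M}.$$
Thus each of $M$ *groups* of variables has a latent index, which selects either some $p_j$ or $U$.

*Proof of Thm. 4(a).* The entropy of $\mu$ is at most $M\log(k+1)+(h(\eta)+3\eta)n\le\varepsilon n$. Each group is a mixture of $k+1$ products of tables of size $D^b=n^{O(1)}$, which gives the monotone PC. Marginals of these products are again such products. So Lem. A.2, with $\ell=\lceil\log(k+1)\rceil$ in each group, imitates $\mu$ with loss $6\ell M=O(\log n)$. Jensen's inequality gives the bound on KL for some choice of phases. ∎

For part (b), we show that a partition into small parts cannot exploit the components it does not spoil, and that its large rectangles cannot avoid them either.

Call a partition of the $n$ variables *fine* if it has $r$ parts, possibly empty, each of size at most $\alpha N$. A group is *matched* by a fine partition if its index selects a $p_j$ such that the intersection of some part with the group spoils $\pi_j$.

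**Lemma A.4.** *Let $q=\prod_lq_l$ be a product distribution over a fine partition. Condition on latent indices for which at most $\varepsilon M/4$ groups are matched. Then $q(\mathbf x)>D^{-(1-\varepsilon/2)n}$ with probability at most $rD^{-\varepsilon n/(4r)}$.*

*Proof.* Let $I_l'$ consist of the variables of part $l$ in unmatched groups. It meets each block of the selected partitions in at most $2\alpha b$ coordinates, so $\mathbf x_{I_l'}$ is uniform. The factor $q_l$ is at most its marginal on $I_l'$, whose expected value is $D^{-|I_l'|}$. By Markov's inequality, $q_l$ exceeds $D^{-|I_l'|+\varepsilon n/(4r)}$ with probability at most $D^{-\varepsilon n/(4r)}$. Finally, $\sum_l|I_l'|\ge(1-\varepsilon/4)n$. ∎

**Lemma A.5.** *Partition one group into $I_1,\dots,I_r$, each of size at most $\alpha N$. Let $p^{+}=k^{-1}\sum_jp_j$, summed over those $j$ for which no $I_l$ spoils $\pi_j$. Uniformly over such partitions and over rectangles $R=\prod_lR_l$ with $R_l\subseteq\Sigma^{I_l}$,*
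$$U(R)\le(1+o(1))\,p^{+}(R)+rD^{-\delta^2N/r}.$$

*Proof.* **Step 1: splitting into dense pieces.** While the remaining part $R'$ of $R_l$ has uniform measure at least $D^{-\delta^2N/r}$, do the following. Choose a maximal $J_l\subseteq I_l$ for which some assignment to $J_l$ has probability at least $D^{-(1-\delta)|J_l|}$ under the uniform distribution on $R'$. Remove the points with that assignment as one piece.

The piece has measure at most $D^{-|J_l|}$ and at least $D^{-\delta^2N/r-(1-\delta)|J_l|}$. Hence $|J_l|\le\delta N/r$. Let $f_l$ be the density, with respect to $U$, of the uniform distribution on the piece. By maximality, its marginal on any $V\subseteq I_l$ is at most $D^{|V\cap J_l|+\delta|V|}$.

Products $Q$ of pieces partition $R$, up to uniform measure $rD^{-\delta^2N/r}$. It suffices to prove $p^{+}(Q)\ge(1-o(1))U(Q)$ for each of them.

**Step 2: expanding over blocks.** Fix $Q$, and put $f=\prod_lf_l$ and $J=\bigcup_lJ_l$. For all but $(r+1)N=o(k)$ indices $j$, none of $I_1,\dots,I_r,J$ spoils $\pi_j$. Fix such a $j$. Each block has at most $2\alpha b$ coordinates in each $I_l$, and at most $2\delta b$ in $J$.

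Writing $\nu=U+(\nu-U)$ on each block gives
$$\frac{p_j(Q)}{U(Q)}=\int\mathsf N_{1-\eta}f\,d\nu^{\otimes L}=1+\sum_V\Phi_V(1-\eta),$$
where $V$ ranges over unions of $t\ge1$ blocks and
$$\Phi_V(\zeta)=\int\prod\nolimits_l\mathsf N_\zeta f_l^V\;d(\nu-U)^{\otimes t}.$$
Here $f_l^V$ is the marginal of $f_l$ on $V\cap I_l$.

**Step 3: bounding each term.** The operator $\mathsf N_\zeta$ multiplies a character involving $d$ coordinates by $\zeta^d$. The signed measure $\nu-U$ annihilates every character involving at most $2\alpha b$ coordinates. So the polynomial $\Phi_V$ vanishes at $0$ to order at least $2\alpha bt$.

Also, $(\nu-U)^{\otimes t}$ is a signed sum of $2^t$ probability measures, each uniform on every $V\cap I_l$. For $\zeta\in\Omega$, Hölder's inequality and contractivity give
$$|\Phi_V(\zeta)|\le2^t\prod\nolimits_l\|f_l^V\|_r\le2^tD^{3\delta bt}.$$
The Schwarz lemma for $\Phi_V\circ\varphi^{-1}$ now yields
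$$|\Phi_V(1-\eta)|\le2^tD^{3\delta bt}\tau^{2\alpha bt}\le(2\tau^{\alpha b})^t.$$
The sum over $V$ is at most $(1+2\tau^{\alpha b})^L-1=o(1)$ in absolute value. Averaging over $j$ finishes the proof. ∎

*Proof of Thm. 4(b).* Let the circuit have size $S\le2^{\kappa n}$, with $\kappa$ small in terms of the constants above. Count all variables and take $m=\lfloor\alpha N/2\rfloor$, so that $n/m\le r/2$ for large $n$.

**Case (i): deterministic circuits.** Apply Eq. (2) recursively, until every factor has at most $2m$ variables. By Lem. A.1(d), each term uses at most $r/2-1$ applications, each adding at most two factors. Thus $q=\sum_t\omega_tq_t$ is a mixture of at most $S^r$ product distributions, each over its own fine partition. Their supports $R_t$ are rectangles, and are pairwise disjoint by Lem. A.1(c) and induction.

If $q(\mathbf x)\ge D^{-(1-\varepsilon)n}$, then $q_t(\mathbf x)\ge D^{-(1-\varepsilon)n}$ for the unique $t$ with $\mathbf x\in R_t$. By Lem. A.4 and a union bound over $t$, the probability that this happens with at most $\varepsilon M/4$ groups matched for $t$ is $o(1)$.

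It remains to bound the probability that $\mathbf x$ lies in some $R_t$ with more groups matched. For term $t$ and group $a$, split $\bar p=p^{+}_{t,a}+p^{-}_{t,a}$, where $p^+_{t,a}$ is as in Lem. A.5. The probability that $\mathbf x\in R_t$ and that the set of matched groups is $Y$ equals
$$\Big(\bigotimes_{a\in Y}(1-\eta)p^{-}_{t,a}\otimes\bigotimes_{a\notin Y}\big((1-\eta)p^{+}_{t,a}+\eta U\big)\Big)(R_t).$$
Fixing all groups but one leaves a rectangle in that group. We may therefore apply Lem. A.5 to each $a\notin Y$ in turn. This bounds the probability by
$$(1+o(1))(1-\eta)^{|Y|}\Big(\bigotimes_{a\in Y}p^{-}_{t,a}\otimes\bigotimes_{a\notin Y}p^{+}_{t,a}\Big)(R_t)+O\big(D^{-\delta^2N/r}\big).$$
The measures in parentheses sum over $Y$ to $\bar p^{\otimes M}$. Summing over $t$ and over $|Y|>\varepsilon M/4$ gives at most
$$(1+o(1))\,\frac\varepsilon2\sum\nolimits_t\bar p^{\otimes M}(R_t)+o(1)\le\frac\varepsilon2+o(1),$$
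because the $R_t$ are disjoint.

**Case (ii): circuits satisfying (U1–4).** Heavy paths to two different layers of $F(g)$ separate at a sum layer. By (U4), those two layers have no input layer in common. Each has more than $n(g)/2$ input layers below it, while (U1) allows at most $D\,n(g)$ input layers over $\mathrm{sc}(g)$. Hence $|F(g)|<2D$.

The distribution $P$ of App. A.3, built with the present $m$, is therefore a mixture of at most $(2D)^r$ products over fine partitions. This number is constant. Each partition matches some group with probability at most $MrN/k=o(1)$. By Lem. A.4, $P(\mathbf x)\le D^{-(1-\varepsilon/2)n}$ with probability $1-o(1)$. On that event, Eq. (3) gives $|c(\mathbf x)|^2\le S^{3r/2}P(\mathbf x)<D^{-(1-\varepsilon)n}$.

In both cases $-\log q\ge0$ everywhere, so $\mathcal L_\mu(q)\ge(1-\varepsilon)^2\ge1-2\varepsilon$. ∎

## B Related Work

**Orthogonal circuits.** The closest work is LJV, which introduces (U1–4) and the analogy with determinism. It proves that exact orthogonalization is #P-hard and that (U3) can be enforced efficiently. Thms. 1 and 2 measure the cost of (U1–3) together when only likelihood must be preserved. Formulas with orthogonal sums were studied earlier by Aaronson (2004) and Raz & Yehudayoff (2011).

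**Monotone and squared circuits.** Loconte et al. (2024; 2025) and Gonçalves & Zuidberg Dos Martires (2026) prove exponential separations in both directions between monotone and structured non-monotone models, for exact representation. Cor. 1 gives an equivalence in rate between the non-structured classes. Le (2026) shows, by tiling grid models, that per-coordinate KL divergence can vanish while total variation tends to one. Products of small tiles are deterministic, so by Thm. 4 tiling cannot prove Thm. 1.

**Lower bounds for determinism.** Bova et al. (2016) separate decomposable circuits from deterministic ones exactly. Leland & Choi (2025) extend this to total variation error near $1/16$, with a size bound of $2^{\Omega(\sqrt n)}$ on $n$ variables. Arenas et al. (2026) show that negating a deterministic decomposable circuit can require size $2^{\Omega(n)}$. Like these works, we use rectangles over varying partitions. Thm. 4 combines a $2^{\Omega(n)}$ size bound with an essentially maximal likelihood gap, and also applies to (U4).

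**Techniques.** Eq. (2) is a frontier decomposition in the style of Valiant et al. (1983). The phase estimate in Lem. A.2 is a negative-moment analogue of Jensen's formula. In Lem. A.5, the dense pieces come from Göös et al. (2016), and the use of bounded independence plus noise against products comes from Haramaty, Lee & Viola (2018). Continuing the noise operator to complex parameters is a classical device; see Pisier (1982).
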